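# The Linear Programming Polytope of Binary Constraint Problems beyond Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary constraint problem (BCP) with $N$ values, we construct linear programs that use no decomposition and describe the convex hull of every subproblem of small width. A program of polynomial size is exact on all subproblems of bounded tree-width and on all whose conflict graph has bounded thinness. It is also exact on all whose conflict graph has bounded clique-width or tree-independence number and no large co-matching. A program of size $N^{O(k\log^2 N)}$ is exact on all subproblems whose conflict graph has sim-width at most $k$, with no further assumption.

**Keywords:** constraint programming, integer programming, polyhedral combinatorics, extended formulations

## 1 Introduction

A branch-and-bound solver fixes its relaxation once and then meets a great many subproblems. Ideally, the relaxation should be exact whenever one of them happens to be easy, without anyone having to notice that it is.

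Sellmann, Mercier, and Leventhal [13, Theorem 3] proposed such a relaxation for BCPs. It has polynomial size for fixed $k$ and is meant to be exact on all subproblems of tree-width at most $k$. Their support inequalities turned out to be too weak [12, 10]. The conclusion does hold with the marginalization equations of Sherali and Adams [14]; see [16, 4]. Kolman and Koutecký [10] obtained a size linear in the number of variables when a decomposition is given. Braun, Pokutta, and Roy [5] gave programs that work uniformly for all graphs of bounded tree-width.

These guarantees are confined to sparse networks. Consider $m$ Boolean variables, no two of which may both be 1. The Sherali-Adams relaxation on sets of $k+1$ variables allows every variable to be 1 with probability $1/(k+1)$, so its gap grows linearly in $m$. Yannakakis [17] showed that a program of size $N^{O(\log N)}$ implies all clique inequalities and thus handles all perfect subproblems; see [1] for an efficient construction. Many other dense classes can be solved by dynamic programming over a given decomposition [11, 18, 7, 3]. A program derived in this way serves that one decomposition.

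In this paper, we extend the decomposition-free guarantee to dense subproblems. The BCP itself is arbitrary, and all width assumptions concern the subproblem.

- Theorem 1 keeps polynomial size and strictly enlarges the class of subproblems solved. Besides bounded tree-width, it treats conflict graphs of bounded thinness. It also treats those of bounded clique-width or tree-independence number that have no large co-matching.
- Theorems 2 and 3 drop the condition on co-matchings. They give size $N^{O(k\log N)}$ for tree-independence number $k$, and size $N^{O(k\log^2N)}$ for sim-width $k$. Sim-width is bounded whenever any of the other parameters is.

Theorem 1 also finds a maximum-weight stable set in a graph of bounded thinness in polynomial time from the graph alone. The algorithm of Mannino et al. [11] needs an ordering and a partition that certify the thinness, and we know of no earlier polynomial algorithm that does without them.

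## 2 Binary Constraint Satisfaction and Conflict Graphs

We begin with the graph on which width will be measured.

**Definition 1 (Conflict Graph).** A BCP $\mathcal P$ has variables with pairwise disjoint finite domains $D_1,\dots,D_n$, and a list of forbidden pairs of values. Let $V=\bigcup_i D_i$ and $N=|V|\ge2$.

- The *conflict graph* $G$ has vertex set $V$. Two values are adjacent if they lie in the same domain or form a forbidden pair. A *solution* is a stable set of $G$ that meets every domain.
- For $W\subseteq V$, the *subproblem* $\mathcal P[W]$ has domains $D_i\cap W$. Its conflict graph is $G[W]$. Its *constraint network* joins two variables if some of their remaining values conflict.

We write $\Gamma[v]$ for the closed neighborhood of $v$ in $G$, and put $\Gamma[R]=\bigcup_{v\in R}\Gamma[v]$. The convex hull of the stable sets of a graph $H$ is $\mathrm{STAB}(H)$.

Let $Q\subseteq\mathbb R^V$ contain $\mathrm{STAB}(G)$. To relax $\mathcal P[W]$, a solver adds the equations
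$$\sum_{v\in D_i}y_v=1\quad(1\le i\le n),\qquad y_v=0\quad(v\notin W).\tag{1}$$
We call $Q$ *exact on $W$* if the result is the convex hull of the solutions of $\mathcal P[W]$.

For exactness it suffices that $y|_W\in\mathrm{STAB}(G[W])$ for every $y\in Q$ that vanishes outside $W$. Indeed, a stable set meets each domain at most once. By (1), every stable set in a convex combination that yields $y$ is therefore a solution.

We say that $Q$ *covers $W$* if $y|_W\in\mathrm{STAB}(G[W])$ for all $y\in Q$. This stronger property makes the inequalities of the subproblem available before any branching.

## 3 The Query Formulation

The Sherali-Adams procedure reasons about a few variables at a time. We apply it to auxiliary variables, each of which summarizes a large set of values.

Fix an order on $V$. A *query* is a set $Z\subseteq V$. Its *answer* on a stable set $I$ is the first element of $I\cap Z$, or $\bot$ if there is none. A *scope* $S$ is a set of queries, and $\mathcal A(S)$ is the set of answer vectors that stable sets produce on $S$.

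Let $F(a)$ be the set of values named in a vector $a$. If $I$ produces $a$, then so does $F(a)\subseteq I$. Thus $a\in\mathcal A(S)$ if and only if $F(a)$ is stable and produces $a$, which is easy to test.

Let $\mathcal S$ be a family of scopes that is closed under subsets and contains $\{\{v\}\}$ for every $v\in V$.

**Query LP model**
$$
\begin{aligned}
&x(\emptyset)=1,\qquad x(S,a)\ge0 &&\forall S\in\mathcal S,\ a\in\mathcal A(S) &&(2)\\
&x(S\setminus\{Z\},a)=\sum_{a'\in\mathcal A(S)\text{ extending }a}x(S,a') &&\forall Z\in S\in\mathcal S,\ a\in\mathcal A(S\setminus\{Z\}) &&(3)\\
&y_v=x(\{\{v\}\},v) &&\forall v\in V &&(4)
\end{aligned}
$$

Let $Q$ be the projection onto $y$. Every stable set gives a 0/1 solution, so $Q\supseteq\mathrm{STAB}(G)$. If scopes have at most $q$ queries, the model can be written down in time polynomial in $|\mathcal S|\,(N+1)^q$.

A feasible $x$ gives a probability distribution on each $\mathcal A(S)$. If a function $f$ of a stable set is determined by the answers to $S\in\mathcal S$, we put
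$$\mathbb E_S f=\sum_{a\in\mathcal A(S)} x(S,a)\,f(F(a)).$$
By (3), this value does not change when $S$ is enlarged within $\mathcal S$. We write $\Pr[a]$ for $x(S,a)$, and give probability 0 to any combination of answers that no stable set produces.

Queries may also be chosen adaptively. Let $a$ be an answer vector for $S$. Consider a decision tree such that $S$, together with the queries on any one branch, forms a scope in $\mathcal S$. Applying (3) at each inner node gives
$$\Pr[a]=\sum_{\text{leaves }\ell}\Pr[a\wedge a_\ell],\tag{5}$$
where $a_\ell$ lists the answers on the branch to $\ell$.

We assemble local distributions by the standard junction tree argument (see [16]).

**Lemma 1.** *Let each node of a tree carry a distribution on finitely many finite-valued variables. Suppose that the nodes carrying any one variable form a subtree, and that adjacent nodes have the same marginal on their common variables. Then there is a joint distribution with all these marginals.*

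*Proof.* Sample at the root. Proceed downwards, sampling at each node conditionally on the variables it shares with its parent. By induction, each node receives its prescribed distribution. $\square$

## 4 Polynomial Size for Dense Subproblems

The following notion combines tree-decompositions with the decompositions behind clique-width and thinness.

**Definition 2 (Nested Width).** A graph $H$ has *nested width* at most $k$ if there is a rooted tree $T$, with at most two children per node, that carries the following data.

- Every vertex $v$ has its own leaf, called its *home*. Let $A_t$ be the set of vertices whose home is at or below node $t$.
- Every node $t$ has a *bag* $B_t$ that is a union of at most $k$ cliques of $H$. The nodes whose bags contain $v$ form a subtree that includes the home of $v$.
- A spanning subgraph $H'$ of $H$ contains all edges that lie in no bag.
- Every $A_t$ is partitioned into at most $k$ *classes*, and each class of a child of $t$ is contained in a class of $t$. Let $O_t(v)$ be the set of $H'$-neighbors of $v$ outside $A_t$. Within each class of $t$, the sets $O_t(v)$ are totally ordered by inclusion.

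A *co-matching of order $r$* in $G[U]$ is a list of pairs $(u_1,v_1),\dots,(u_r,v_r)$ of values in $U$ such that $u_i\in\Gamma[v_j]$ if and only if $i\ne j$.

Our first result reads:

**Theorem 1.** *Given $\mathcal P$ and integers $k,r\ge1$, we can construct in time $N^{O(kr)}$ a query LP with the following property. Let $W\subseteq U\subseteq V$, and suppose that*

*(a) the constraint network of $\mathcal P[W]$ has tree-width less than $k$, or*

*(b) $G[W]$ has nested width at most $k$, and $G[U]$ has no co-matching of order $r+1$.*

*Then $y|_W\in\mathrm{STAB}(G[W])$ for every $y\in Q$ that vanishes outside $U$. In particular, $Q$ is exact on every $W$ that satisfies (a), or satisfies (b) with $U=W$.*

A dynamic program would record whether the solution meets certain subsets of the classes. Our LP does not know these subsets, and there can be exponentially many candidates. We therefore replace each subset by a closure that has a short description. The link between co-matchings and Helly-type properties used here is well known; see, for example, [8].

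Fix $U$. For $X\subseteq U$, let
$$X^*=U\cap\bigcap_{v\in X}\Gamma[v].$$
This operation reverses inclusion, and $X\subseteq X^{**}$. Hence $X^{***}=X^*$. A stable set $I\subseteq U$ *marks* $X$ if it meets $X\cup(X^{**}\setminus X^*)$.

**Lemma 2.** *Suppose that $G[U]$ has no co-matching of order $r+1$. Let $X,X'\subseteq U$, and let $I\subseteq U$ be stable.*

1. *There is an intersection $Z_X$ of at most $r$ closed neighborhoods in $G$ with $Z_X\cap U=X^{**}$. The answer to $Z_X$ determines whether $I$ marks $X$.*
2. *If $X\subseteq X'$ and $I$ marks $X$, then $I$ marks $X'$.*
3. *If $X$ and $X'$ are disjoint and all edges between them are present, then $I$ does not mark both.*

*Proof.* (1) Choose a minimal $R\subseteq X^*$ with $R^*=X^{**}$. By minimality, for each $v\in R$ there is some $u_v\in(R\setminus\{v\})^*\setminus\Gamma[v]$. The pairs $(u_v,v)$ form a co-matching, so $|R|\le r$. Put $Z_X=\bigcap_{v\in R}\Gamma[v]$, where the empty intersection is $V$.

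If the answer to $Z_X$ is $\bot$, then $X$ is unmarked. If it is a value $u\notin X^*$, then $X$ is marked. If it is a value $u\in X^*$, then $u$ is adjacent to all other members of $X^{**}$. In that case $I\cap X^{**}=\{u\}$, and $X$ is marked exactly when $u\in X$.

(2) We have $X^{**}\subseteq (X')^{**}$ and $X^*\supseteq (X')^*$.

(3) Suppose that $u,u'\in I$ witness the marks of $X$ and $X'$. From $X'\subseteq X^*$ we get $u'\in (X')^{**}\subseteq X^*$. Since $u\in X^{**}$, the values $u$ and $u'$ are equal or adjacent. As $I$ is stable, $u=u'$. Thus $u\in X^*$, and because $u$ witnesses the mark of $X$, it lies in $X$. By symmetry it also lies in $X'$, a contradiction. $\square$

*Proof of Theorem 1.* As queries we allow the singletons, the domains, and all intersections of at most $r$ closed neighborhoods. Let $\mathcal S$ consist of all sets of at most $7k+1$ such queries. The model has size $N^{O(kr)}$.

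Let $(x,y)$ be feasible, with $y$ vanishing outside $U$. Suppose that $|S|\le7k$ and that $a\in\mathcal A(S)$ names some $v\notin U$. Adding the query $\{v\}$ shows that $x(S,a)\le y_v=0$. Hence $\mathbb E_S$ applies to functions that are defined only on stable subsets of $U$.

Consider case (b), and fix a decomposition of $G[W]$ as in Definition 2.

*Local information.* Every clique of $G[W]$ lies in a maximal clique $K$ of $G[U]$, and $K^{**}=K^*=K$. The answer to $Z_K$ determines $I\cap K$. So $k$ queries determine $I\cap B_t$, and we fix such queries for each node $t$.

For $v\in A_t$, let
$$X_t(v)=\{u \text{ in the class of } v \text{ at } t \;:\; O_t(u)\supseteq O_t(v)\}.$$
The sets arising from one class form a chain $X_1\subset\dots\subset X_m$. Let $\mu_j(I)\in\{0,1\}$ indicate that $I$ marks $X_j$, and put $\mu_0=0$ and $\mu_{m+1}=1$. By Lemma 2, $\mu_j$ is nondecreasing in $j$. Call the least $j$ with $\mu_j(I)=1$ the *threshold* of the chain. The threshold equals $j$ exactly when $\mu_j-\mu_{j-1}=1$, and this depends on at most two queries.

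*Local distributions.* The *outcome* of $I$ at $t$ consists of $I\cap B_t$ and the thresholds of all chains at $t$ and at its children. There are at most $3k$ such chains. The indicator function of an outcome $(\beta,\theta)$ is
$$f_{\beta,\theta}(I)=[I\cap B_t=\beta]\prod_{\text{chains }c}\bigl(\mu_{c,\theta_c}(I)-\mu_{c,\theta_c-1}(I)\bigr).$$
It is determined by a scope $S$ of at most $7k$ queries. Define $p_t(\beta,\theta)=\mathbb E_S f_{\beta,\theta}\ge0$. If this number is positive, then $(\beta,\theta)$ is the outcome of an actual stable set $F(a)\subseteq U$.

Now sum $p_t$ over one threshold $\theta_c$, and write $g$ for the product of the other factors. Each term is $\mathbb E(g\mu_{c,j})-\mathbb E(g\mu_{c,j-1})$, where by (3) each expectation can be evaluated in its own scope. The sum telescopes to $\mathbb E g$. Summing in this way over all thresholds, and then over $\beta$, shows that $p_t$ is a probability distribution.

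Let $s$ be a child of $t$. By the same calculation, the marginals of both $p_t$ and $p_s$ on their common variables are the expectations of
$$[I\cap B_t\cap B_s=\beta']\prod_{\text{chains }c\text{ at }s}\bigl(\mu_{c,\theta_c}-\mu_{c,\theta_c-1}\bigr).$$
One is evaluated with the queries for $B_t$, the other with those for $B_s$. The two scopes together have at most $4k$ queries, so the marginals agree. In the same way, comparison with the query $\{v\}$ shows that each $v\in B_t$ is selected with probability $y_v$.

*Assembly.* By Lemma 1, there is a joint distribution of all thresholds and a set $J\subseteq W$ that contains each $v\in W$ with probability $y_v$. It remains to show that $J$ is always stable.

Call a member of a chain marked if its index is at least the sampled threshold. The sampled outcome at any one node belongs to an actual stable set, so Lemma 2 applies to it. For the same reason, $J$ contains no edge that lies in a bag.

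Suppose that $J$ contains an edge $uv$ of $H'$. At the home of $u$, the set $\{u\}$ is marked. If $s$ is a child of $t$ and $u\in A_s$, then $X_s(u)\subseteq X_t(u)$. This holds because classes only merge and $O_t(w)=O_s(w)\setminus A_t$ for all $w\in A_s$. By Lemma 2(2), $X_t(u)$ is therefore marked at every node $t$ above the home of $u$. The same is true for $v$.

Let $t$ be the lowest common ancestor of the two homes. Let $s,s'$ be its children, with $u\in A_s$ and $v\in A_{s'}$. Every $u'\in X_s(u)$ is $H'$-adjacent to $v$, and hence to every $v'\in X_{s'}(v)$. These two sets are disjoint, and both are marked in the outcome at $t$. This contradicts Lemma 2(3).

In case (a), take a tree-decomposition of the network, and replace each variable in a bag by its domain in $W$. Every edge of $G[W]$ now lies in a bag, and $k$ domain queries determine the part of $I$ in each bag. The argument above applies with no chains and without Lemma 2. $\square$

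We now specialize to three established parameters.

- A graph has *thinness* at most $k$ [11] if its vertices can be ordered and split into $k$ classes as follows: whenever $u<v<w$, the vertices $u,v$ share a class, and $uw$ is an edge, then $vw$ is an edge.
- It has *clique-width* at most $k$ [6] if it can be built from single vertices with $k$ labels. The operations are disjoint union, renaming a label, and joining all vertices of one label to all vertices of another.
- It has *tree-independence number* at most $k$ [18, 7] if it has a tree-decomposition in which no bag contains a stable set of size $k+1$.

**Corollary 1.** *For fixed $k$ and $r$, one LP, constructible in polynomial time, is exact on all subproblems of tree-width at most $k$, and on all subproblems whose conflict graph*

1. *has thinness at most $k$, or*
2. *has clique-width or tree-independence number at most $k$, and no co-matching of order $r+1$.*

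*For thinness, size $N^{O(k^2)}$ suffices.*

*Proof.* For thinness, let $T$ add the vertices one by one in their order, so that every $A_t$ is a prefix or a singleton. Take $H'=H$, singleton bags at the homes, empty bags elsewhere, and the given classes restricted to $A_t$. This shows that the nested width is at most $k$.

Moreover, there is no co-matching of order $2k+1$. Otherwise, by symmetry, we may assume that $k+1$ of its pairs have $u_i<v_i$. Two of these have $u_i<u_j$ in the same class. Then $u_i<u_j<v_j$ and $u_iv_j$ is an edge, so $u_jv_j$ is an edge, a contradiction.

For clique-width, let $T$ be the tree of the disjoint unions, with $H'$ and the bags as before. As classes of $A_t$, take the label classes just before the next union, or at the end if $t$ is the root. Vertices in one class have the same neighbors outside $A_t$, and classes only merge.

For the tree-independence number, we use a theorem of Wagon [15]: a graph with no clique of size $k+1$ and no induced matching of size $r+1$ has chromatic number bounded by a function of $k$ and $r$. It applies to the complement of each bag, since an induced matching there is a co-matching in $H$. So every bag is a union of boundedly many cliques. Attach a home for each vertex, make the tree binary by duplicating nodes, and let $H'$ have no edges.

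In each case Theorem 1 applies, and we take the largest of the resulting parameters. $\square$

Every graph is the conflict graph of a BCP with singleton domains. If its thinness is at most $k$, then Theorem 1 with $W=V$ and $r=2k$ gives $Q=\mathrm{STAB}(G)$. This yields the stable set algorithm announced in the introduction.

## 5 Exploiting Bounded Sim-Width

We now remove the condition on co-matchings, at the price of quasi-polynomial size. We first treat the tree-independence number and then a more general parameter.

**Definition 3 (Sim-Width [9]).** A graph $H$ has *sim-width* at most $k$ if its vertices are the leaves of a tree of maximum degree three with the following property. For each bipartition $(A,B)$ of the vertices defined by a tree edge, $H$ has no induced matching of $k+1$ edges that all run between $A$ and $B$.

Sim-width is bounded whenever the tree-independence number, the clique-width, or the mim-width is [9, 3]. Thinness $k$ also gives sim-width at most $k$, since an induced matching across a prefix cut uses at most one prefix vertex of each class.

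Our tool extends the halving protocol of Yannakakis [17] from cliques to families of values or edges. The *objects* are either all singletons of $V$ or all edges of $G$. Two objects $e,f$ *touch* if $e$ meets $\Gamma[f]$.

A *sweep* starts with the set $\mathcal U$ of all objects, and repeats the following steps until $\mathcal U$ is empty.

- Ask the query $Z=\{v\in V:\Gamma[v]\text{ meets more than }|\mathcal U|/(4k)\text{ members of }\mathcal U\}$.
- If the answer is a value $u$, delete from $\mathcal U$ all members that meet $\Gamma[u]$.
- If the answer is $\bot$, choose $R\subseteq V\setminus Z$ with $|R|\le2k$, and keep only the members that meet $\Gamma[R]$.

A *run* is the set of queries asked under some sequence of answers and choices. The possible runs depend only on $G$, on $k$, and on the kind of object.

An object is *settled* once it meets $\Gamma[u]$ for an answer $u$, or meets a query answered by $\bot$. For a settled singleton, the answers determine whether its value is in $I$. For a settled edge, they identify an endpoint that is not in $I$.

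**Lemma 3.** *There are $N^{O(k\log N)}$ runs, each with $O(k\log N)$ queries. If a family $\mathcal F$ of objects has no $k+1$ pairwise non-touching members, then the sets $R$ can be chosen so that the sweep settles all of $\mathcal F$, whatever the answers.*

*Proof.* Initially $|\mathcal U|\le N^2$. An answer $u$ multiplies $|\mathcal U|$ by less than $1-1/(4k)$. An answer $\bot$ leaves at most $2k\cdot|\mathcal U|/(4k)=|\mathcal U|/2$ members. So there are $O(k\log N)$ steps of the first kind and $O(\log N)$ of the second. All answers and choices together are described by $O(k\log N)$ symbols from an alphabet of size $N+O(1)$. This proves the first claim.

For the second, we keep all unsettled members of $\mathcal F$ in $\mathcal U$. An answer $u$ deletes only settled objects. After an answer $\bot$, take a maximal family of pairwise non-touching unsettled members of $\mathcal F$, and let $R$ be its union. Then $|R|\le2k$. The set $R$ avoids $Z$, because these members are unsettled. By maximality, every unsettled member of $\mathcal F$ meets $\Gamma[R]$ and stays in $\mathcal U$. When $\mathcal U$ becomes empty, all of $\mathcal F$ is therefore settled. $\square$

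**Theorem 2.** *Given $\mathcal P$ and $k\ge1$, we can construct in time $N^{O(k\log N)}$ a query LP that covers every $W$ for which $G[W]$ has tree-independence number at most $k$.*

*Proof.* Use singletons as objects. Let $\mathcal S$ consist of all subsets of unions of two runs and one singleton query. Fix a feasible $(x,y)$ and a tree-decomposition of $G[W]$ whose bags contain no stable set of size $k+1$.

By Lemma 3, each bag $B_t$ has a decision tree whose branches are runs and whose leaves determine $I\cap B_t$. By (5), the numbers $\Pr[a_\ell]$ form a distribution on these leaves. It induces a distribution $p_t$ on the stable subsets of $B_t$.

For adjacent nodes $t$ and $s$, consider the numbers $\Pr[a_\ell\wedge a_{\ell'}]$, where $\ell$ and $\ell'$ are leaves of the two decision trees. By (5), they form a joint distribution with the two leaf distributions as marginals. Each pair of positive probability is produced by a single stable set. Hence $p_t$ and $p_s$ agree on $B_t\cap B_s$.

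With the query $\{v\}$ in place of the second tree, the same argument shows that $p_t$ selects $v\in B_t$ with probability $y_v$. Lemma 1 now gives a random subset of $W$ with mean $y|_W$. It is stable because every edge lies in a bag. $\square$

For sim-width, a sweep does not reveal the solution along a cut. It does, however, disconnect the two sides, and this is enough.

**Theorem 3.** *Given $\mathcal P$ and $k\ge1$, we can construct in time $N^{O(k\log^2N)}$ a query LP that covers every $W$ for which $G[W]$ has sim-width at most $k$.*

*Proof.* Use edges as objects, and put $h=\lceil\log_{3/2}N\rceil$. Let $\mathcal S$ consist of all subsets of unions of $h$ runs and one singleton query. The size bound follows from Lemma 3.

Fix a feasible $(x,y)$. Let $S$ be a union of $j\le h$ runs, and let $a\in\mathcal A(S)$ have positive probability. Define
$$y^a_v=\Pr[a\wedge v\in I]\,/\Pr[a].$$
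We claim that $y^a|_Y\in\mathrm{STAB}(G[Y])$ for every $Y\subseteq W$ with $|Y|\le(2/3)^jN$. The theorem is the case $j=0$, $Y=W$.

We use induction on $|Y|$. The claim is clear for $|Y|\le1$, so let $|Y|\ge2$. Then $j<h$.

In a tree of maximum degree three, some edge splits any given set of at least two leaves so that each side has at most two thirds of them. Hence $Y$ has a partition $(A,B)$ with $|A|,|B|\le2|Y|/3$ such that no $k+1$ edges between $A$ and $B$ form an induced matching. Pairwise non-touching edges form an induced matching. So Lemma 3 provides a decision tree that settles all edges between $A$ and $B$.

Apply (5) to $a$ and to each of the answer vectors $a\wedge v\in I$. This shows that $y^a$ is a convex combination of the vectors $y^{a'}$, where $a'=a\wedge a_\ell$ ranges over the leaves of positive probability.

Fix such an $a'$. Let $A'\subseteq A$ and $B'\subseteq B$ consist of the values on which $y^{a'}$ is positive. Every edge between $A$ and $B$ has an endpoint that $a'$ excludes, so no edge joins $A'$ to $B'$.

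The scope of $a'$ is a union of $j+1$ runs. By induction, the restrictions of $y^{a'}$ to $A'$ and to $B'$ are means of random stable sets. The union of these two sets is stable and has mean $y^{a'}|_Y$. Convexity completes the proof. $\square$

It is instructive to compare this with the work of Bergougnoux, Korhonen, and Razgon [3]. They solve the stable set problem on a given graph of bounded sim-width in quasi-polynomial time, without a decomposition. The idea of branching on neighborhoods until a balanced cut falls apart is theirs. Their branching depends on the graph being solved, whereas our sweeps depend only on $G$ and $k$. This is why a single program serves exponentially many subproblems.

## 6 A Lower Bound

Known communication bounds show that, for fixed $k$, the exponent in Theorem 2 is nearly optimal. This holds among all linear programs, not only query LPs.

**Proposition 1.** *There is an infinite family of Boolean BCPs with the following property. Every LP whose projection contains all solutions, and covers every clique of $G$, has at least $N^{\log N/(\log\log N)^{O(1)}}$ inequalities.*

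*Proof.* Balodis et al. [2] construct $n$-vertex graphs for which the disjoint pairs (clique, stable set) cannot be covered by fewer than $2^{\log^2n/(\log\log n)^{O(1)}}$ rectangles consisting of disjoint pairs. Introduce a Boolean variable for each vertex, and forbid adjacent variables to both be 1. Then $N=2n$.

We follow [17]. Suppose the LP has $m$ inequalities. For each stable set $I$ of the graph, lift the corresponding solution to a point of the LP, and let $s_j(I)\ge0$ be its slack in inequality $j$. Every clique inequality is implied by the LP. By duality, each clique $K$ therefore has multipliers $\lambda_j(K)\ge0$ with
$$1-|K\cap I|=\lambda_0(K)+\sum_{j=1}^m\lambda_j(K)\,s_j(I)\qquad\text{for all } I.$$
The supports of the $m+1$ terms are rectangles, and their union is exactly the set of disjoint pairs. $\square$

A clique has nested width 1. So the condition on co-matchings in Theorem 1(b) cannot be omitted when $U=V$. The proposition concerns covering only, and gives no lower bound for the weaker requirement of exactness.

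## 7 Summary and Future Work

We have shown that a linear program built without any decomposition can be exact on many dense subproblems. Its size is polynomial for bounded thinness, and for bounded clique-width or tree-independence number in the absence of large co-matchings. It is quasi-polynomial for bounded sim-width. For a single instance of small tree-width, the formulation of [10] remains smaller.

Several questions are left open. Can the exponent in Theorem 3 be lowered to $O(k\log N)$? Does Theorem 1 hold with mim-width in place of nested width? And if only exactness is required, is polynomial size possible for bounded clique-width without any condition on co-matchings?

## References

1. M. Aprile, Y. Faenza. Extended formulations from communication protocols in output-efficient time. arXiv:1811.08529, 2018.
2. K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari. Unambiguous DNFs and Alon-Saks-Seymour. *FOCS*, 2021.
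3. B. Bergougnoux, T. Korhonen, I. Razgon. New width parameters for independent set: one-sided-mim-width and neighbor-depth. *WG*, 2023.
4. D. Bienstock, N. Ozbay. Tree-width and the Sherali-Adams operator. *Discrete Optimization*, 1:13–21, 2004.
5. G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. arXiv:1512.04932, 2015.
6. B. Courcelle, S. Olariu. Upper bounds to the clique width of graphs. *Discrete Applied Mathematics*, 101:77–114, 2000.
7. C. Dallard, M. Milanič, K. Štorgel. Treewidth versus clique number. II. Tree-independence number. *Journal of Combinatorial Theory B*, 164:404–442, 2024.
8. G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.
9. D.Y. Kang, O. Kwon, T.J.F. Strømme, J.A. Telle. A width parameter useful for chordal and co-comparability graphs. *Theoretical Computer Science*, 704:1–17, 2017.
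10. P. Kolman, M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4):P4.30, 2015.
11. C. Mannino, G. Oriolo, F. Ricci, S. Chandran. The stable set problem and the thinness of a graph. *Operations Research Letters*, 35:1–9, 2007.
12. M. Sellmann. The polytope of tree-structured binary constraint satisfaction problems. *CPAIOR*, LNCS 5015:367–371, 2008.
13. M. Sellmann, L. Mercier, D.H. Leventhal. The linear programming polytope of binary constraint problems with bounded tree-width. *CPAIOR*, LNCS 4510:275–287, 2007.
14. H.D. Sherali, W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
15. S. Wagon. A bound on the chromatic number of graphs without certain induced subgraphs. *Journal of Combinatorial Theory B*, 29:345–346, 1980.
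16. M.J. Wainwright, M.I. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, University of California, Berkeley, 2004.
17. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
18. N. Yolov. Minor-matching hypertree width. *SODA*, 2018.
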